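# Stochastic In-Face Frank-Wolfe Methods with Optimally Sparse Iterates for Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigas, Lobos and Vermeersch proposed a stochastic Frank-Wolfe method with in-face steps for finding sparse solutions of non-convex problems. Their theorem gives an $\varepsilon$-stationary point after $O(\varepsilon^{-2})$ iterations, and each iteration may add an atom to the solution. We strengthen this theorem. With the same order of iterations and samples, and without their bounded gradient assumption, our method controls a stronger stationarity measure and keeps every iterate sparse. For every atom set and every norm, it uses at most 12 times the number of atoms needed for approximate stationary points even to exist, in the worst case over objectives and subsets of the atoms. This number is always $O(\varepsilon^{-1})$, and it is $O(\varepsilon^{-r/(r+2)})$ for Lipschitz families of atoms with $r$ parameters. On the $\ell_1$ ball, the trade-off between sparsity and stationarity is exact up to one atom. The main tool is a random in-face step that needs no gradient information. We also give variance-reduced and block coordinate versions.

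## 1 Introduction

The Frank-Wolfe method builds its iterates from simple *atoms*, such as signed coordinate vectors, rank-one matrices or neurons. The number of atoms in use determines the size of the resulting model. We study how small this number can be kept in the problem

$$F^*:=\inf_{x\in S,\ y\in\mathbb R^q}F(x,y),\qquad F(x,y):=\mathbb E_{z\sim\mathcal D}[f(x,y,z)].\tag{1}$$

Here $S=\operatorname{conv}\mathcal A$ for a compact set of atoms $\mathcal A\subset\mathbb R^p$, and $F$ is smooth but possibly non-convex.

Grigas, Lobos and Vermeersch [11] combine Frank-Wolfe and in-face steps in $x$ with steepest descent steps in $y$. After $K$ iterations with batch size $b$, their main theorem bounds a modified Frank-Wolfe gap $G$ at a random iterate by

$$\mathbb E[G^2]\le\frac{8L\Delta}{K}+\frac{4\alpha_{\rm AD}\kappa^2\sigma^2}{b}.\tag{2}$$

The factor $\alpha_{\rm AD}$ equals 2 with in-face steps and 1 without them. The other constants are defined in Section 2. So $O(\varepsilon^{-2})$ iterations and $O(\varepsilon^{-4})$ samples give accuracy $\varepsilon$, and these exponents cannot be improved in general [1, 5, 6]. However, the in-face steps are there to promote sparsity, and (2) proves no such benefit.

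In Section 2 we add an optimal sparsity guarantee to this rate. We attach to $\mathcal A$ a non-increasing sequence of *thinning constants* $\lambda_n$, and we set

$$\nu(\eta):=\min\{n\ge1:\ L\lambda_n\le n\eta\}.\tag{3}$$

Our results are as follows.

- Using at most $2\nu(\eta)$ atoms at all times, our method drives the Frank-Wolfe gap down to the level $\eta$. The excess over $\eta$ satisfies (2), with the same constants and $\alpha_{\rm AD}=1$ (Theorem 2.1).
- Up to absolute constants, the same bound holds for the larger *pairwise gap*, and it needs no bound on the gradients (Theorem 2.1).
- For every $\mathcal A$ and every norm, some smooth problem over a subset of $\mathcal A$ has no point with gap at most $\eta$ and at most $\nu(\eta)/3$ atoms (Theorem 2.2).

Section 3 treats problems with block structure. There the sparsity of a block is governed by the smoothness constant of that block.

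Rates for non-convex Frank-Wolfe methods go back to [13, 19]. Variance reduction lowers the sample count to $O(\varepsilon^{-3})$ under stronger smoothness assumptions [23], and we match that rate too. Recent variants include [10, 17]. As far as we know, the general bounds on the number of atoms stated for such methods are the iteration count and the Carathéodory bound $\dim S+1$, which [2, 22] maintain by pivoting. For convex objectives, the worst-case order $1/\varepsilon$ is classical [12], and [15, 21] relate sparse approximation to the metric entropy of the domain. Random resampling has been used to limit support sizes in aggregative and mean-field problems [4, 25], and it is another natural route to the worst-case order. Our contribution is to attain the right order for each atom set in the non-convex stochastic setting, together with control of the pairwise gap.

Several ingredients are borrowed. Moving weight from the worst active atoms to one new atom is the device behind the local linear oracle of Garber and Hazan [9]. It is also related to the short step chains of [3, 20]. Our in-face step is a martingale rounding walk of the kind used in balanced sampling [7] and discrepancy theory [16]. The potential in our analysis is Zhang's minimax concave penalty [24]. Pieper and Petrosyan [18] showed that penalties of this kind force local minimizers over measures to have finite support. Our lower bound generalizes the simplex example in [12].

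**Illustrative application: sparse neural network training.** In the training model of [11], the incoming weights of node $i$ lie in an $\ell_1$ ball of radius $\delta_i$. Suppose that the loss is smooth, and let $L_i$ bound the absolute entries of the Hessian block of that node. Theorem 3.1 keeps at most $m+1$ non-zero weights entering the node throughout training. The node's Frank-Wolfe gap is driven down to $2L_i\delta_i^2/m$, whatever the width of the previous layer.

One can also take the atoms to be whole neurons of a shallow network, evaluated on the data. Suppose that a neuron is a Lipschitz function of $r$ bounded parameters. Then $O(\varepsilon^{-r/(r+2)})$ neurons suffice at all times, for any smooth loss.

## 2 Stochastic Frank-Wolfe steepest descent method with in-face thinning

**Notation.** We fix norms $\|\cdot\|_X$ and $\|\cdot\|_Y$ and put $\|(x,y)\|^2:=\|x\|_X^2+\|y\|_Y^2$. A star denotes a dual norm. Let $D>0$ be the diameter of $S$, let $\Delta:=F(x_0,y_0)-F^*<\infty$, and let $t_+:=\max\{t,0\}$. As in [11],
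$$\kappa:=\max_{u\ne0}\frac{\|u\|_2}{\|u\|}\cdot\max_{u\ne0}\frac{\|u\|}{\|u\|_2}.$$
A *weight vector* $w$ is a finitely supported probability distribution on $\mathcal A$. It represents the point $x(w):=\sum_aw(a)a$, and the atoms in its support are called *active*. We write $\mathbf 1_a$ for the unit mass at $a$.

**Assumptions.** Stochastic gradients are unbiased, and we can minimize linear functions over $\mathcal A$. With the labels of [11], we assume:

- **(A1)** $\|\nabla F(u)-\nabla F(u')\|_*\le L\|u-u'\|$ on $S\times\mathbb R^q$, for a known $L>0$.
- **(A3)** $\mathbb E\|\nabla f(u,z)-\nabla F(u)\|_*^2\le\sigma^2$ on $S\times\mathbb R^q$.

The other two assumptions of [11] are **(A2)**, that $\|\nabla_xf\|_{X*}\le L_f$ everywhere, and **(A4)**, that a constant $\bar C\ge\max\{2LD^2,L_fD\}$ is given. We need them only in Theorem 2.1(c).

**Modified pairwise gap.** The Frank-Wolfe gap is $\tilde G(x,y):=\max_{v\in S}\nabla_xF(x,y)^T(x-v)$. For $\bar C\ge2LD^2$ and $\eta\ge0$, let
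$$G_\eta(x,y):=\sqrt{2L/\bar C}\,\big(\tilde G(x,y)-\eta\big)_++\|\nabla_yF(x,y)\|_{Y*}.$$
The measure in (2) is $G:=G_0$. We mainly work with a version of the pairwise gap of [14], which tests every active atom, however small its weight.

**Definition 2.1.** For a weight vector $w$ and $x=x(w)$, let
$$P(w,y):=\max_{a\in\operatorname{supp}w,\ v\in S}\nabla_xF(x,y)^T(a-v),$$
$$H_\eta(w,y):=\left(\frac{(P(w,y)-\eta)_+^2}{D^2}+\|\nabla_yF(x,y)\|_{Y*}^2\right)^{1/2}.$$

**Proposition 2.1.** *For every $\eta\ge0$, we have $G\le P/D+\|\nabla_yF\|_{Y*}\le\eta/D+\sqrt2\,H_\eta$.*

**Thinning constants.** We next measure how much a smooth function can increase when the weights of $n+1$ atoms are perturbed at random.

Let $\mathcal B$ be the set of symmetric bilinear forms $B$ on $\operatorname{span}(S-S)$ that satisfy $|B(h,h')|\le\|h\|_X\|h'\|_X$. Let $\mathcal U_n:=\{u\in\mathbb R^{n+1}:\sum_ju_j=0\}$. Let $\mathcal C_n$ be the set of positive semidefinite matrices with trace one and range in $\mathcal U_n$. For $A=(a_0,\dots,a_n)\in\mathcal A^{n+1}$, write $Au:=\sum_ju_ja_j$.

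**Definition 2.2.** For $\Gamma\in\mathcal C_n$, let
$$\operatorname{cost}(A,\Gamma):=\max_{B\in\mathcal B}\ \mathbb E_{\xi\sim N(0,\Gamma)}B(A\xi,A\xi),\qquad \lambda_n:=\max_{A\in\mathcal A^{n+1}}\ \min_{\Gamma\in\mathcal C_n}\operatorname{cost}(A,\Gamma).$$
A *thinning rule of order $n$ and cost $\lambda$* is a measurable map $A\mapsto\Gamma(A)\in\mathcal C_n$ with $\operatorname{cost}(A,\Gamma(A))\le\lambda$ for all $A$.

The cost is continuous and the sets involved are compact, so a rule of cost $\lambda_n$ exists. We call such a rule *optimal*.

**Proposition 2.2.**

*(a) $\lambda_n=\max_{A}\max_{B\in\mathcal B}\min\{B(Au,Au):u\in\mathcal U_n,\ \|u\|_2=1\}$.*

*(b) The sequence $\lambda_n$ is non-increasing, $\lambda_1\le D^2/2$, and $\lambda_n=0$ for $n>\dim S$.*

*(c) If $n$ balls of radius $\rho$ cover $\mathcal A$, then $\lambda_n\le2\rho^2$.*

*(d) Let $\|\cdot\|_X$ be Euclidean. An optimal rule is $\Gamma=uu^T$, where $u$ minimizes $\|Au\|_2$ over unit vectors in $\mathcal U_n$. If $\mathcal A$ lies within distance $\rho$ of a $j$-dimensional affine subspace, then $\lambda_{2j+1}\le2\rho^2$.*

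All proofs are in the supplementary materials.

### 2.1 The method and its computational guarantee

Algorithm 1 has two integer parameters $n,m\ge1$. An atom is *light* if its weight lies in $(0,1/m)$. At most $m$ active atoms can fail to be light, so it is enough to limit the number of light ones.

---

**Algorithm 1: Stochastic Frank-Wolfe steepest descent with in-face thinning**

**Initialize** with $x_0\in\mathcal A$, $w_0=\mathbf 1_{x_0}$, $y_0\in\mathbb R^q$, a level $\eta\ge0$, and a thinning rule of order $n$.

**At iteration $k=0,\dots,K-1$**, with $x_k=x(w_k)$:

1. **Gradient estimate.** Let $(\hat g_k,\hat h_k)$ be the average of $b_k$ independent stochastic gradients at $(x_k,y_k)$.

2. **Frank-Wolfe transfer step.** Compute $v_k\in\arg\min_{a\in\mathcal A}\hat g_k^Ta$, and put $c_k(a):=\hat g_k^T(a-v_k)-\eta$. Let $\mu_k$ solve
$$\max_{0\le\mu\le w_k}\ \sum_a\mu(a)c_k(a)-LD^2\Big(\sum_a\mu(a)\Big)^2.\tag{4}$$
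Set $\gamma_k:=\sum_a\mu_k(a)$, $\ \bar w_k:=w_k-\mu_k+\gamma_k\mathbf 1_{v_k}$ and $\bar x_k:=x(\bar w_k)$.

3. **Steepest descent step.** Compute $\tilde y_k\in\arg\max_{\|y\|_Y\le1}\hat h_k^Ty$. Set $y_{k+1}:=y_k-\alpha_k\tilde y_k$ with $\alpha_k:=\|\hat h_k\|_{Y*}/(2L)$.

4. **In-face thinning step.** Start from $\bar w_k$. While more than $n$ atoms are light, make the following *move*. Pick a tuple $A$ of $n+1$ distinct light atoms. Add to their weights a Brownian motion with covariance $\Gamma(A)$, stopped when one of these weights first reaches $0$ or $1/m$. Call the final weight vector $w_{k+1}$.

**Output** $(\hat w,\hat y):=(\bar w_k,y_{k+1})$, with $k$ uniform on $\{0,\dots,K-1\}$.

---

Problem (4) is solved by sorting. Remove weight from the active atoms in decreasing order of $c_k$. Stop when no weight is left, or when the total $\gamma$ removed satisfies $2LD^2\gamma\ge c_k(a)$ for the current atom $a$.

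This creates at most two new light atoms, so Step 4 makes at most two moves. These moves stay in the convex hull of the active atoms, and hence in the minimal face of $S$ containing $\bar x_k$. They use no samples and no linear minimizations.

**Theorem 2.1.** *Assume (A1) and (A3), and run Algorithm 1 with a rule of cost $\lambda$. Put*
$$\theta:=\frac{L\lambda}{m},\qquad \bar\sigma^2:=\frac{\kappa^2\sigma^2}{K}\sum_{k=0}^{K-1}\frac1{b_k}.$$
*For every $K\ge1$ the following hold.*

*(a) Every weight vector formed by the algorithm has at most $n+m$ active atoms.*

*(b) The output satisfies*
$$\big(\mathbb E[H_\eta(\hat w,\hat y)^2]\big)^{1/2}\le\sqrt{\frac{6L\Delta}{K}}+3\bar\sigma+\frac{2(\theta-\eta)_+}{D}.$$

*(c) If (A2) and (A4) also hold and $\eta\ge\theta$, then*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E[G_\eta(x_k,y_k)^2]\le\frac{8L\Delta}{K}+4\bar\sigma^2.$$

For $n>\dim S$ we may take $\lambda=\eta=0$, and part (c) is then the bound (2) with $\alpha_{\rm AD}=1$. Smaller values of $n$ trade accuracy for sparsity. By part (b), the algorithm need not know $\lambda$: the choice $\eta=0$ costs only a constant factor in the limiting accuracy.

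**Corollary 2.1.** *Let $\varepsilon>0$ and $\eta=\varepsilon D/2$. Take $K\ge192L\Delta/\varepsilon^2$ and $b_k\ge288\kappa^2\sigma^2/\varepsilon^2$. Under (A1) and (A3), the output satisfies*
$$\mathbb E[G^2]\le\mathbb E\big[(P/D+\|\nabla_yF\|_{Y*})^2\big]\le\varepsilon^2$$
*for each of the following choices:*

- *$n=1$ and $m=\lceil LD/\varepsilon\rceil$, which uses at most $1+\lceil LD/\varepsilon\rceil$ atoms;*
- *an optimal rule with $n=m=\nu(\varepsilon D/2)$, which uses at most $4\nu(\varepsilon D)$ atoms.*

Neither atom count depends on $\Delta$, $\sigma$ or $K$.

**Examples of in-face thinning rules.** A rank-one rule $\Gamma=uu^T$ needs no simulation. Let $[-t_-,t_+]$ be the range of $t$ for which adding $tu$ keeps the chosen weights in $[0,1/m]$. The move adds $t_+u$ with probability $t_-/(t_++t_-)$, and it adds $-t_-u$ otherwise.

- *Any pair.* For $n=1$, the move exchanges weight between two light atoms. Its cost is at most $D^2/2$ in any norm. On a nuclear norm ball, this gives iterates of rank $O(1/\varepsilon)$.
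- *Closest pair.* Exchanging weight between the closest two of $n+1$ atoms achieves the bound in Proposition 2.2(c). If $\mathcal A$ lies in a Lipschitz image of $[0,1]^r$, the cost is $O(n^{-2/r})$. Then $O(\varepsilon^{-r/(r+2)})$ atoms suffice.
- *Least singular vector.* In the Euclidean case, use Proposition 2.2(d). If the Kolmogorov widths of $\mathcal A$ are $O(j^{-\beta})$, then $O(\varepsilon^{-1/(1+2\beta)})$ atoms suffice. If they decay geometrically, $O(\log(1/\varepsilon))$ atoms suffice.

In a general norm, an optimal rule may have higher rank and may be expensive to compute and simulate. For such rules our claims concern the numbers of atoms, samples and linear minimizations, not the arithmetic work.

**Variance reduction.** Fix an integer $J\ge1$ and replace Step 1 by the SPIDER estimator [8]. When $J$ divides $k$, it averages $J^2$ fresh stochastic gradients. Otherwise, it adds to the previous estimate the average of $\nabla f(x_k,y_k,z)-\nabla f(x_{k-1},y_{k-1},z)$ over $J$ fresh samples.

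**Proposition 2.3.** *Let both norms be Euclidean. Assume (A3) and $\mathbb E\|\nabla f(u,z)-\nabla f(u',z)\|_2^2\le L^2\|u-u'\|_2^2$ on $S\times\mathbb R^q$, and let $\eta\ge\theta$. The modified algorithm uses at most $n+m$ atoms and $J^2+3JK$ stochastic gradients, and*
$$\big(\mathbb E[H_\eta(\hat w,\hat y)^2]\big)^{1/2}\le4\sqrt{\frac{6L\Delta}{K}}+\frac{9\sigma}{J}+\frac{9\theta}{D}.$$

Take $J\asymp1+\sigma/\varepsilon$, $K\asymp1+L\Delta/\varepsilon^2$ and $\eta\asymp\varepsilon D$. This gives accuracy $\varepsilon$ from $O(\varepsilon^{-3})$ samples, with the sparsity of Corollary 2.1 up to a constant factor.

### 2.2 Optimality of the number of atoms

In this subsection $q=0$, and $S$ has non-empty interior (otherwise, pass to its affine hull). Define $s^*(\eta)$ as the least $s$ with the following property. For every $F$ satisfying (A1) on $S$ and every non-empty compact $\mathcal A'\subseteq\mathcal A$, some convex combination $x$ of at most $s$ points of $\mathcal A'$ satisfies
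$$\max_{v\in\mathcal A'}\nabla F(x)^T(x-v)\le\eta.$$
This definition concerns existence only and puts no limit on computation.

**Theorem 2.2.** *For every atom set, every norm and every $\eta>0$,*
$$\nu(\eta)/3<s^*(\eta)\le2\nu(\eta).$$
*The lower bound is witnessed by a quadratic that is convex on $\operatorname{conv}\mathcal A'$. In particular, the second choice in Corollary 2.1 uses fewer than $12\,s^*(\varepsilon D)$ atoms.*

Thus non-convexity, noise and the requirement that all iterates be sparse together cost only a constant factor.

The passage to subsets cannot be dropped in general. For example, every point of a Euclidean ball is a convex combination of two points of the sphere. For the $\ell_1$ ball, however, subsets are not needed, and the constant is exact.

**Proposition 2.4.** *Let $S=\{x:\|x\|_1\le\delta\}\subset\mathbb R^p$ and $\|\cdot\|_X=\|\cdot\|_1$. There is a quadratic satisfying (A1) such that, for $1\le s<p$, every $x\in S$ with at most $s$ non-zero entries has $\tilde G(x)\ge2L\delta^2/s$.*

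With the atoms $\pm\delta e_j$ and the choices $n=1$, $m=s$, Theorem 2.1 approaches exactly the level $\theta=2L\delta^2/s$. It uses at most $s+1$ non-zero entries.

## 3 Block coordinate extension

Now let $S=S_1\times\dots\times S_N$, where $S_i=\operatorname{conv}\mathcal A_i$ has diameter $D_i>0$ in a norm $\|\cdot\|_{X,i}$. Put $\|x\|_X^2:=\sum_i\|x^{(i)}\|_{X,i}^2$, so that $D^2=\sum_iD_i^2$. Let $L_i\in(0,L]$ be a Lipschitz constant of the partial gradient $\nabla_x^{(i)}F$ as a function of $x^{(i)}$ alone. It can be much smaller than $L$.

Each block has its own weight vector $w^{(i)}$, started at an atom. It also has its own parameters $n_i,m_i,\eta_i$ and a thinning rule of cost $\lambda^{(i)}$. Steps 2 and 4 are carried out in every block, with $D_i$ and $\eta_i$ in (4). All blocks share one gradient estimate. Let $P_i$ be the pairwise gap of block $i$, and define
$$H_\eta(w,y)^2:=\sum_{i=1}^N\frac{(P_i(w,y)-\eta_i)_+^2}{D_i^2}+\|\nabla_yF(x(w),y)\|_{Y*}^2.$$

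**Theorem 3.1.** *Assume (A1) and (A3), and put*
$$\theta_i:=\frac{L_i\lambda^{(i)}}{m_i},\qquad R:=\Big(\sum_i\frac{(\theta_i-\eta_i)_+^2}{D_i^2}\Big)^{1/2}.$$
*Block $i$ never has more than $n_i+m_i$ active atoms, and*
$$\big(\mathbb E[H_\eta(\hat w,\hat y)^2]\big)^{1/2}\le\sqrt{\frac{6L\Delta}{K}}+3\bar\sigma+2R.$$
*Moreover, $G\le\sum_i\eta_i/D+\sqrt2H_\eta$.*

For example, take $\eta_i=\varepsilon D_i^2/(2D)$, $n_i=1$ and $m_i=\lceil L_iD/\varepsilon\rceil$, with $K$ and $b_k$ as in Corollary 2.1. Then $R=0$ and $\mathbb E[G^2]\le\varepsilon^2$. This is the complexity of [11, Theorem 3.1] up to constants, now with at most $1+\lceil L_iD/\varepsilon\rceil$ atoms in block $i$.

# Supplementary Materials

## A Proofs in Section 2

### A.1 Proof of Proposition 2.1

The point $x(w)$ is an average of active atoms, so $\tilde G\le P$. Also $\sqrt{2L/\bar C}\le1/D$. This gives the first inequality. The second follows from $P\le\eta+(P-\eta)_+$ and the Cauchy-Schwarz inequality. ∎

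### A.2 Proof of Proposition 2.2

(a) For fixed $A$, the function $(B,\Gamma)\mapsto\mathbb E_{\xi\sim N(0,\Gamma)}B(A\xi,A\xi)$ is bilinear on a product of compact convex sets. By the minimax theorem, we may exchange $\min_\Gamma$ and $\max_B$. For fixed $B$, the minimum is attained at an extreme point of $\mathcal C_n$. These extreme points are the matrices $uu^T$ with $u$ a unit vector of $\mathcal U_n$.

For the remaining parts we use
$$0\le\operatorname{cost}(A,uu^T)\le\|Au\|_X^2.\tag{5}$$

(b) Padding $\Gamma$ with a zero row and column shows that $\lambda_{n+1}\le\lambda_n$. For $n=1$, take $u=(1,-1)/\sqrt2$ in (5). If $n>\dim S$, the map $u\mapsto Au$ from $\mathcal U_n$ to $\operatorname{span}(S-S)$ has a non-trivial kernel, so $\lambda_n=0$.

(c) Two of the $n+1$ atoms, say $a_j$ and $a_l$, lie in the same ball. Take $u=(e_j-e_l)/\sqrt2$ in (5).

(d) The inner product belongs to $\mathcal B$, so $\operatorname{cost}(A,\Gamma)=\mathbb E\|A\xi\|_2^2$. This is linear in $\Gamma$, and it is minimized by the stated rank-one matrix.

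Now let $n=2j+1$. Write $A=A'+A''$, where the columns of $A'$ lie in the affine subspace and those of $A''$ have norm at most $\rho$. The kernel of $A'$ in $\mathcal U_n$ has dimension at least $n-j=j+1$. Choose orthonormal vectors $u^1,\dots,u^{j+1}$ in this kernel. Then
$$\sum_l\|Au^l\|_2^2=\sum_l\|A''u^l\|_2^2\le\|A''\|_{\rm Frob}^2\le(2j+2)\rho^2.$$
So one of the $j+1$ terms is at most $2\rho^2$. ∎

## B Proofs in Section 2.1

### B.1 Useful lemmas

The first two lemmas concern a single block. Define
$$\psi(t):=\begin{cases}t-mt^2/2,&0\le t\le1/m,\\ 1/(2m),&t\ge1/m,\end{cases}\qquad\Psi(w):=\sum_a\psi(w(a)).$$
The function $\psi$ is concave, non-decreasing and 1-Lipschitz, and $\psi(0)=0$. Concavity gives $\psi(t)\ge t\psi(1)$ on $[0,1]$. Hence every weight vector satisfies
$$\Psi(w)\ge\psi(1)=\Psi(w_0).\tag{6}$$

**Lemma B.1 (transfer).** *With the index $k$ omitted, Step 2 satisfies:*

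1. *$\|\bar x-x\|_X\le D\gamma$ and $\Psi(\bar w)\le\Psi(w)+\gamma$;*
2. *$\hat g^T(\bar x-x)\le-\eta\gamma-2LD^2\gamma^2$;*
3. *$\hat g^T(a-v')\le\eta+2LD^2\gamma$ for all $a\in\operatorname{supp}\bar w$ and $v'\in S$.*

*Proof.* We have $\bar x-x=\sum_a\mu(a)(v-a)$. Only the weight of $v$ can increase, and it increases by at most $\gamma$. This proves item 1.

The optimality conditions of (4) are
$$\mu(a)>0\ \Rightarrow\ c(a)\ge2LD^2\gamma,\qquad\mu(a)<w(a)\ \Rightarrow\ c(a)\le2LD^2\gamma.$$
Since $\hat g^T(\bar x-x)=-\sum_a\mu(a)(c(a)+\eta)$, the first condition gives item 2.

An atom $a\ne v$ that is active in $\bar w$ has $\mu(a)<w(a)$. The second condition then gives $\hat g^T(a-v)\le\eta+2LD^2\gamma$. This inequality is trivial for $a=v$. Item 3 follows because $\hat g^Tv'\ge\hat g^Tv$. ∎

The next lemma shows that a decrease in $\Psi$ pays for the expected damage done by a thinning move.

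**Lemma B.2 (thinning).** *Let $\phi$ have an $L'$-Lipschitz gradient on $S$. Suppose that one move, with a rule of cost $\lambda$, takes $w$ to $w'$ in time $\tau$. Then $\mathbb E\tau<\infty$, $\mathbb Ew'=w$, and*
$$\mathbb E\Psi(w')=\Psi(w)-\frac m2\mathbb E\tau,\qquad\mathbb E\phi(x(w'))\le\phi(x(w))+\frac{L'\lambda}{2}\mathbb E\tau.$$
*Consequently, the move does not increase the expectation of $\phi(x(w))+(L'\lambda/m)\Psi(w)$.*

*Proof.* Let $Z_t\in\mathcal U_n$ be the Brownian motion, with $Z_0=0$. Its covariance has trace one, so $Z_t$ and $\|Z_t\|_2^2-t$ are martingales. The process $Z_{t\wedge\tau}$ is bounded. Optional stopping at $t\wedge\tau$, followed by $t\to\infty$, gives
$$\mathbb EZ_\tau=0,\qquad\mathbb E\|Z_\tau\|_2^2=\mathbb E\tau<\infty.$$
The moving weights stay in $[0,1/m]$, where $\psi$ is quadratic with second derivative $-m$. This proves the identity for $\Psi$.

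To treat $\phi$, we first smooth it. Let $\zeta$ have a smooth density on the affine hull of $S$, with compact support in the relative interior of $S$. For $\rho\in(0,1)$, put
$$\phi_\rho(x):=\mathbb E\,\phi\big((1-\rho)x+\rho\zeta\big).$$
This function is smooth on a relative neighborhood of $S$. Its gradient is $L'$-Lipschitz, so its Hessians lie in $L'\mathcal B$. Also $\phi_\rho\to\phi$ uniformly on $S$ as $\rho\to0$.

The process $X_t:=x(w)+AZ_t$ stays in $S$ for $t\le\tau$. With $\xi\sim N(0,\Gamma(A))$, Itô's formula gives
$$\mathbb E\phi_\rho(X_\tau)-\phi_\rho(X_0)=\frac12\,\mathbb E\int_0^\tau\mathbb E_\xi\big[\nabla^2\phi_\rho(X_t)(A\xi,A\xi)\big]\,dt\le\frac{L'\lambda}2\,\mathbb E\tau.$$
The stochastic integral has mean zero because its integrand is bounded and $\mathbb E\tau<\infty$. Letting $\rho\to0$ completes the proof. ∎

We prove the main estimate in the notation of Section 3. Section 2 is the case $N=1$, $L_1=L$. Define the gradient error and a bound on the step length by
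$$e_k:=\|(\hat g_k,\hat h_k)-\nabla F(x_k,y_k)\|_*,\qquad d_k:=\Big(\alpha_k^2+\sum_iD_i^2(\gamma_k^{(i)})^2\Big)^{1/2}.$$
Put $\bar e^2:=K^{-1}\sum_{k<K}\mathbb Ee_k^2$ and $\bar d^2:=K^{-1}\sum_{k<K}\mathbb Ed_k^2$.

**Lemma B.3.** *Assume (A1), and let Step 1 use any estimator with $\bar e<\infty$. Then*
$$L\bar d\le\frac23(\bar e+R)+\sqrt{\frac{2L\Delta}{3K}},\qquad\big(\mathbb E[H_\eta(\hat w,\hat y)^2]\big)^{1/2}\le\sqrt{\frac{6L\Delta}K}+3\bar e+2R.$$

*Proof.* By (A1), $\nabla F$ grows at most linearly in $y$. By induction, $y_k$ and $d_k$ are square integrable, so all expectations below are finite.

*Descent.* By Lemma B.1(1), the step from $(x_k,y_k)$ to $(\bar x_k,y_{k+1})$ has norm at most $d_k$. Also $\hat h_k^T(y_{k+1}-y_k)=-2L\alpha_k^2$. Smoothness and Lemma B.1(2) give
$$F(\bar x_k,y_{k+1})\le F(x_k,y_k)-\sum_i\eta_i\gamma_k^{(i)}-2Ld_k^2+e_kd_k+\frac L2d_k^2.\tag{7}$$

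Let $\Psi_i$ be the function $\Psi$ with $m=m_i$, and define
$$\Phi_k:=F(x_k,y_k)+\sum_i\theta_i\Psi_i(w_k^{(i)}).$$
Apply Lemma B.2 to each move of Step 4 in turn, conditionally on the past. For a move in block $i$, take $\phi$ to be $F$ with all other variables fixed, and take $L'=L_i$. Together with Lemma B.1(1), this yields
$$\mathbb E[\Phi_{k+1}-\Phi_k]\le\mathbb E\Big[F(\bar x_k,y_{k+1})-F(x_k,y_k)+\sum_i\theta_i\gamma_k^{(i)}\Big].\tag{8}$$
By (6), we also have
$$\Phi_0-\mathbb E\Phi_K\le\Delta.\tag{9}$$

The Cauchy-Schwarz inequality gives $\sum_i(\theta_i-\eta_i)\gamma_k^{(i)}\le Rd_k$. Insert (7) into (8), average over $k$, and use (9) and Cauchy-Schwarz again. We obtain
$$\tfrac32L\bar d^2\le\Delta/K+(\bar e+R)\bar d.$$
For $\beta,\beta'\ge0$, the inequality $t^2\le\beta t+\beta'$ implies $t\le\beta+\sqrt{\beta'}$. This proves the first claim.

*Stationarity.* Let $\omega:=\nabla F(\bar x_k,y_{k+1})-(\hat g_k,\hat h_k)$. By (A1), $\|\omega\|_*\le e_k+Ld_k$. Lemma B.1(3) and the definition of $\alpha_k$ give
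$$\frac{(P_i(\bar w_k,y_{k+1})-\eta_i)_+}{D_i}\le2LD_i\gamma_k^{(i)}+\|\omega^{(i)}\|_{X*,i},$$
$$\|\nabla_yF(\bar x_k,y_{k+1})\|_{Y*}\le2L\alpha_k+\|\omega^{(y)}\|_{Y*}.$$
The triangle inequality in $\mathbb R^{N+1}$ now yields
$$H_\eta(\bar w_k,y_{k+1})\le2Ld_k+\|\omega\|_*\le3Ld_k+e_k.$$
By Minkowski's inequality, $(\mathbb E[H_\eta(\hat w,\hat y)^2])^{1/2}\le3L\bar d+\bar e$. The second claim now follows from the first. ∎

### B.2 Proof of Theorem 2.1

(a) Each move reduces the number of light atoms and activates no new atom. Hence $w_k$ has at most $n$ light atoms. If it has at least one, then at most $m-1$ atoms have weight at least $1/m$. If it has none, then at most $m$ atoms are active. In both cases $|\operatorname{supp}w_k|\le n+m-1$. Step 2 adds at most one atom.

(b) As in [11], we have $\mathbb Ee_k^2\le\kappa^2\sigma^2/b_k$. To see this, compare $\|\cdot\|_*$ with $\|\cdot\|_2$, add the variances of the independent samples, and compare back. Thus $\bar e\le\bar\sigma$, and Lemma B.3 applies with $R=(\theta-\eta)_+/D$.

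(c) Let $V_k$ be the optimal value of (4). Then
$$\hat g_k^T(\bar x_k-x_k)+\eta\gamma_k+LD^2\gamma_k^2=-V_k.$$
Put $\hat G_k:=\max_{v\in S}\hat g_k^T(x_k-v)$. By (A2) and (A4), the number $t:=(\hat G_k-\eta)_+/\bar C$ lies in $[0,1]$. Testing (4) with $\mu=tw_k$ gives
$$V_k\ge t(\hat G_k-\eta)-\frac{\bar Ct^2}2=\frac{(\hat G_k-\eta)_+^2}{2\bar C}.$$
Smoothness and the inequality $e_kd_k\le e_k^2/(2L)+Ld_k^2/2$ give
$$F(\bar x_k,y_{k+1})-F(x_k,y_k)+\eta\gamma_k\le-V_k-\frac{\|\hat h_k\|_{Y*}^2}{4L}+\frac{e_k^2}{2L}.$$
Since $\eta\ge\theta$, inequality (8) implies
$$\begin{aligned}8L\,\mathbb E[\Phi_k-\Phi_{k+1}]+4\,\mathbb Ee_k^2&\ge\mathbb E\Big[\tfrac{4L}{\bar C}(\hat G_k-\eta)_+^2+2\|\hat h_k\|_{Y*}^2\Big]\\&\ge\mathbb E\Big[\Big(\sqrt{2L/\bar C}\,(\hat G_k-\eta)_++\|\hat h_k\|_{Y*}\Big)^2\Big].\end{aligned}$$
Given the past, the last integrand is a convex function of the unbiased estimate $(\hat g_k,\hat h_k)$. By Jensen's inequality, its expectation is at least $\mathbb E[G_\eta(x_k,y_k)^2]$. Averaging over $k$ and using (9) finishes the proof. ∎

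### B.3 Proof of Corollary 2.1

Both choices give $\theta\le\eta$. For the first this follows from $\lambda_1\le D^2/2$, and for the second it follows from (3). By Proposition 2.1 and Theorem 2.1(b),
$$\big(\mathbb E[(P/D+\|\nabla_yF\|_{Y*})^2]\big)^{1/2}\le\frac\varepsilon2+\sqrt{\frac{12L\Delta}K}+3\sqrt2\,\bar\sigma\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4.$$
The atom counts follow from Theorem 2.1(a). For the second count, note that $\lambda_{2n}\le\lambda_n$ implies $\nu(\varepsilon D/2)\le2\nu(\varepsilon D)$. ∎

### B.4 Proof of Proposition 2.3

The mean-square smoothness assumption implies (A1). All second moments below are finite, by induction on $k$. The atom count is unchanged, and the number of stochastic gradients is at most $J^2\lceil K/J\rceil+2JK\le J^2+3JK$.

Write $u_k:=(x_k,y_k)$. Between restarts, the error of the estimator is a martingale. With $k_0:=J\lfloor k/J\rfloor$, this gives
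$$\mathbb Ee_k^2\le\frac{\sigma^2}{J^2}+\frac{L^2}J\sum_{j=k_0}^{k-1}\mathbb E\|u_{j+1}-u_j\|_2^2.$$
Averaging over $k$, we get
$$\bar e^2\le\frac{\sigma^2}{J^2}+\frac{L^2}K\sum_{k<K}\mathbb E\|u_{k+1}-u_k\|_2^2.$$

We must account for the distance traveled in Step 4. Each move has conditional mean zero. By optional stopping, its conditional mean squared length is $\mathbb E\|A\xi\|_2^2\cdot\mathbb E\tau\le\lambda\mathbb E\tau$. If $T_k$ is the total duration of the moves in iteration $k$, then
$$\mathbb E\|u_{k+1}-u_k\|_2^2\le\mathbb Ed_k^2+\lambda\mathbb ET_k.$$
Lemma B.1(1), Lemma B.2 and (6) give
$$\frac m2\sum_{k<K}\mathbb ET_k\le\sum_{k<K}\mathbb E\gamma_k\le\frac{K\bar d}D.$$
Combining the last three displays,
$$\bar e^2\le\frac{\sigma^2}{J^2}+L^2\bar d^2+\frac{2L\bar d\,\theta}D,\qquad\text{so}\qquad\bar e\le\frac\sigma J+L\bar d+\frac\theta D.$$
The first claim of Lemma B.3, with $R=0$, now yields $\bar e\le3\sigma/J+\sqrt{6L\Delta/K}+3\theta/D$. Substituting this into the second claim gives the result. ∎

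## C Proofs in Section 2.2

### C.1 Proof of Theorem 2.2

Write $\nu=\nu(\eta)$.

*Upper bound.* Fix $F$ and $\mathcal A'$. We may assume that $\mathcal A'$ has diameter $D'>0$. Run Algorithm 1 over $\mathcal A'$ with exact gradients, with $n=m=\nu$, and with an optimal thinning rule for $\mathcal A$.

Lemma B.1 applies to $\mathcal A'$, with $D'$ in place of $D$. Lemma B.2 applies with cost $\lambda_\nu$, because $F$ is smooth on all of $S$. Since $\theta=L\lambda_\nu/\nu\le\eta$, Lemma B.3 holds with $\bar e=R=0$.

Letting $K\to\infty$, we find convex combinations of at most $2\nu$ points of $\mathcal A'$ whose gap over $\mathcal A'$ is at most $\eta+o(1)$. The set of such combinations is compact and the gap is continuous. So one of them has gap at most $\eta$.

*Lower bound.* Let $s$ be an integer with $1\le s\le\nu/3$. (If there is none, the bound is trivial.) Put $n:=\nu-1\ge2$. By the minimality of $\nu$, we have $L\lambda_n>n\eta$.

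Proposition 2.2(a) provides $A=(a_0,\dots,a_n)$ and $B\in\mathcal B$ such that
$$B(Au,Au)\ge\lambda_n\|u\|_2^2\qquad\text{for all }u\in\mathcal U_n.$$
Let $\mathcal A':=\{a_0,\dots,a_n\}$, let $x^c$ be the average of these atoms, and set
$$F(x):=\tfrac L2B(x-x^c,x-x^c).$$
This function satisfies (A1) and is convex on $\operatorname{conv}\mathcal A'$.

Suppose that $x=Aw$, where the probability vector $w$ has at most $s$ non-zero entries. Then $x-x^c=Au$ with $u_j:=w_j-1/(n+1)$, and
$$\|u\|_2^2=\|w\|_2^2-\frac1{n+1}\ge\frac1s-\frac1{n+1}\ge\frac2{n+1}\ge\frac1n.$$
Since $x^c\in\operatorname{conv}\mathcal A'$,
$$\max_{v\in\mathcal A'}\nabla F(x)^T(x-v)\ge\nabla F(x)^T(x-x^c)=L\,B(Au,Au)\ge\frac{L\lambda_n}n>\eta.$$
Hence $s^*(\eta)>\nu/3$. The last assertion of the theorem follows, since $4\nu(\varepsilon D)<12s^*(\varepsilon D)$. ∎

### C.2 Proof of Proposition 2.4

Write $t:=\sum_jx_j$, which lies in $[-\delta,\delta]$ for $x\in S$. Let
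$$F(x):=L\|x\|_2^2-\tfrac L2t^2-3L\delta t.$$
Every entry of the Hessian equals $\pm L$, so (A1) holds for the $\ell_1$ norm.

Suppose that $x\in S$ has at most $s<p$ non-zero entries, and choose $j$ with $x_j=0$. We have $\|x\|_2^2\ge t^2/s$ and $t+3\delta\ge2(t+\delta)$. Therefore
$$\begin{aligned}\tilde G(x)&\ge\nabla F(x)^T(x-\delta e_j)=2L\|x\|_2^2+L(t+3\delta)(\delta-t)\\&\ge\frac{2Lt^2}s+2L(\delta^2-t^2)\ge\frac{2L\delta^2}s.\end{aligned}$$
∎

## D Proofs in Section 3

### D.1 Proof of Theorem 3.1

The argument for Theorem 2.1(a) applies to each block separately. The bound on $H_\eta$ is Lemma B.3, combined with $\bar e\le\bar\sigma$. Finally, linear optimization over $S$ separates across the blocks, so
$$\tilde G\le\sum_iP_i\le\sum_i\eta_i+D\Big(\sum_i\frac{(P_i-\eta_i)_+^2}{D_i^2}\Big)^{1/2}$$
by the Cauchy-Schwarz inequality. Dividing by $D$ and adding $\|\nabla_yF\|_{Y*}$ gives $G\le\sum_i\eta_i/D+\sqrt2H_\eta$. ∎
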